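# Time Reversal of Infinite-Dimensional Diffusions: Two Sharp Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when a semilinear stochastic evolution equation with diagonal additive noise remains a diffusion when run backwards. Let $\lambda_j$ and $q_j$ be the eigenvalues of the dissipation and of the noise covariance. The score exists, and the reverse-time equation holds, for every Lipschitz drift if and only if $\inf_j\lambda_jq_j>0$. The reversed process retains the noise of the forward process for every Lipschitz drift if and only if $\inf_j\lambda_j^2q_j>0$. For power laws strictly between these thresholds, the reversal is driven by a Wiener process and a Hölder continuous drift, whose optimal exponent we find. For heat equations with Matérn noise, every non-constant reaction term in $C_b^\infty$ exhibits all three regimes, with transitions in dimensions four and six. The method also yields the score and the reverse-time equation for the two-dimensional stochastic Navier–Stokes equations.

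## 1. Introduction

Score-based generative models rest on the fact that the time reversal of a diffusion is a diffusion with the same noise and a drift corrected by the score (Anderson, 1982; Song et al., 2021). In finite dimensions, with non-degenerate additive noise, this holds for every Lipschitz drift (Haussmann & Pardoux, 1986).

For function-valued data one needs the same fact on a Hilbert space. It is available for linear noising processes of the kind used by Pidstrigach et al. (2024). For interacting modes, the general theorems assume finite local entropy (Föllmer & Wakolbinger, 1986) or regular conditional densities (Millet et al., 1989). These hypotheses are hard to check for SPDEs with coloured noise (Franzese & Michiardi, 2025).

This difficulty led Pieper-Sethmacher & Paulin (2026) to replace time reversal by Doob's $h$-transform. They allow semilinear reference processes and introduce the VP-SPDE, in which a parameter $\gamma\in(0,1]$ sets the roughness of the noise. Their work leaves open whether time reversal is only hard to prove for such processes, or false.

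We show that the answer depends on $\gamma$, and that it changes twice.

### 1.1. Challenges and Approach

The obstruction is that fine scales record the recent past of coarse ones. Suppose a function $G$ of the first mode enters the drift of mode $j$. Then $\lambda_jX_t^j$ is the average of $G$ over the last $1/\lambda_j$ units of time, observed with an error of size $(\lambda_jq_j)^{1/2}$.

If this error tends to zero, the fine modes determine the first one, which therefore has no conditional density. If the error is also small compared with $\lambda_j^{-1/2}$, they reveal its latest Brownian increments. Those increments are then no longer noise for the reversed process.

The main task is to show that no Lipschitz drift does worse. The usual construction of a score steers the linearised equation from zero to a prescribed vector, which in general is impossible below the first threshold. We instead push one mode away from zero and bring it back at the last moment. A feedback acting on a growing set of frequencies removes the disturbance caused in all other modes. The cost of this feedback bounds how well the present state predicts the latest noise increment, and this bound governs the reversal.

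### 1.2. Contribution

We prove necessary and sufficient spectral conditions for the score equation and for preservation of the noise, including both endpoints. We construct the reversed dynamics in the intermediate regime, where a score need not exist. For pointwise nonlinearities we classify each individual equation, so the failures are not confined to specially designed drifts. We also treat the Navier–Stokes equations, whose drift is not Lipschitz. Earlier work and the origins of our tools are discussed in Appendix A.

## 2. Setup

Let $H$ be a Hilbert space with norm $|\cdot|$ and orthonormal basis $(e_j)_{j\ge1}$. Write $x_j=\langle x,e_j\rangle$, let $\partial_j$ be the derivative along $e_j$, and let $P_n$ project onto the first $n$ modes. The norm of $L^p(\mathbb P)$ is $\|\cdot\|_p$. A *test function* is a $C_b^\infty$ function of finitely many coordinates.

Let $W$ be a cylindrical Wiener process and $X$ the mild solution of
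$$dX_t=[-AX_t+F(t,X_t)]\,dt+Q^{1/2}dW_t,\qquad t\in[0,T].\tag{1}$$
Except in Section 5.2, the following is in force.

**Assumption 2.1.** We have $Ae_j=\lambda_je_j$ and $Qe_j=q_je_j$, where $0<\lambda_j\uparrow\infty$, the $q_j$ are positive and bounded, and $c_j=q_j/(2\lambda_j)$ is summable. The map $F:[0,T]\times H\to H$ is continuous and $L$-Lipschitz in $x$. The initial value is independent of $W$ and has moments of all orders.

Put $Ce_j=c_je_j$ and $\nu=\mathcal N(0,C)$. For $u\in[0,T)$ let $\bar X_u=X_{T-u}$, with completed natural filtration $\bar{\mathcal F}$, and let $\hat W_u=W_{T-u}-W_T$. Reading (1) backwards gives
$$d\bar X^i_u=[\lambda_i\bar X_u^i-F_i(T-u,\bar X_u)]\,du+\sqrt{q_i}\,d\hat W_u^i.\tag{2}$$
So $\hat W$ is $\bar{\mathcal F}$-adapted, and the problem is to decompose it in this filtration. The central object is the minimiser of the one-step noise-prediction loss,
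$$M^i_{t,\varepsilon}=\mathbb E[W^i_t-W^i_{t-\varepsilon}\mid X_t].$$

**Definition 2.2.** Each condition below is required for all $i$ and all $t_0\in(0,T)$.

1. $X$ has a *score reversal* if there are functions $\ell_i$ with $\int_{t_0}^T\|\ell_i(t,X_t)\|_2^2dt<\infty$ such that
$$\mathbb E\,\partial_i\varphi(X_t)=-\mathbb E[\varphi(X_t)\ell_i(t,X_t)]\tag{3}$$
for almost every $t$ and all test functions $\varphi$, and
$$d\bar X^i_u=[\lambda_i\bar X_u^i-F_i(T-u,\bar X_u)+q_i\ell_i(T-u,\bar X_u)]\,du+\sqrt{q_i}\,d\bar W_u^i,$$
where the $\bar W^i$ are independent $\bar{\mathcal F}$-Brownian motions.

2. $X$ has a *rough reversal of order* $\theta\in(\frac12,1]$ if $\hat W^i=\bar W^i+\Gamma^i$, with $\bar W$ as above and $\|\Gamma^i_v-\Gamma^i_u\|_p\lesssim|v-u|^\theta$ on $[0,T-t_0]$ for every $p<\infty$.

3. The reversal *preserves the noise* if
$$\mathcal E_i(\varepsilon):=\int_{t_0}^T\|M^i_{t,\varepsilon}\|_2^2\,dt=o(\varepsilon)\qquad\text{as }\varepsilon\downarrow0.$$

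**Remark 2.3.** Either of the first two properties implies the third, because $-M^i_{t,\varepsilon}$ is a conditional expectation of an increment of $\hat W^i-\bar W^i$. Moreover, (1) gives
$$\mathbb E\operatorname{Var}(X^i_{t-\varepsilon}\mid X_t)=q_i\big(\varepsilon-\|M^i_{t,\varepsilon}\|_2^2\big)+O(\varepsilon^{3/2}).$$
The third property therefore says that a backward step has variance $q_i\varepsilon$ to leading order, as an Euler sampler assumes.

## 3. Reversal of Semilinear Diffusions

We call $X$ *scoreless* if both of the following hold:

- $\bar X^1$ is not a semimartingale in any filtration to which $\bar X$ is adapted.
- For every $t>0$, the law of $X_t$ has no density with respect to $\nu$, and no integrable $\ell_1$ satisfies (3).

The counterexamples in this section use the bounded smooth drifts
$$F_v(x)=\arctan(x_1)\,v,\qquad v\in H.$$

**Theorem 3.1 (Existence of the score).**

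(a) If $\inf_j\lambda_jq_j>0$, then $X$ has a score reversal for every $F$ and $X_0$.

(b) If $\inf_j\lambda_jq_j=0$, there is $v$ such that, for $F=F_v$ and every $X_0$, the process is scoreless.

The noise survives well beyond the loss of the score.

**Theorem 3.2 (Preservation of the noise).**

(a) If $\inf_j\lambda_j^2q_j>0$, then the reversal preserves the noise for every $F$ and $X_0$.

(b) If $\inf_j\lambda_j^2q_j=0$, there is $v$ such that, for $F=F_v$ and every $X_0$, it does not.

Between the thresholds there is still a reverse-time equation, and its drift is assembled from the noise predictors.

**Theorem 3.3 (The intermediate regime).** Let $1<\delta<2$.

(a) If $\inf_j\lambda_j^\delta q_j>0$, then $X$ has a rough reversal of order $(3-\delta)/2$ for every $F$ and $X_0$. In every $L^p$,
$$\Gamma^i_u=-\lim\sum_kM^i_{t_{k+1},\,t_{k+1}-t_k}\tag{4}$$
along partitions $(t_k)$ of $[T-u,T]$ with vanishing mesh.

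(b) If $q_j\asymp\lambda_j^{-\delta}$, there is $v$ such that no higher order is possible for $F=F_v$.

## 4. VP-SPDE

The VP-SPDE of Pieper-Sethmacher & Paulin (2026) has $A=\frac12C^{-\gamma}$ and $Q=C^{1-\gamma}$. A positive continuous noise schedule can be removed by a time change. Since $q_j\asymp\lambda_j^{-\delta}$ with $\delta=1/\gamma-1$, Section 3 gives the following for every injective trace-class covariance $C$.

**Corollary 4.1.** Every Lipschitz perturbation of the VP-SPDE has a score reversal if and only if $\gamma\ge\frac12$. The reversal of every such perturbation preserves the noise if and only if $\gamma\ge\frac13$. For $\frac13<\gamma<\frac12$, the best order of rough reversal valid for all perturbations is $2-\frac1{2\gamma}$.

Below the second threshold, the noise in a mode can disappear completely.

**Proposition 4.2.** Let $\gamma<\frac13$ and $c_{j+1}/c_j\to1$. There is a rank-one linear drift for which, at every $t>0$,
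$$\mathbb E\operatorname{Var}(X^1_{t-\varepsilon}\mid X_t)=o(\varepsilon).$$

**Remark 4.3.** Corollary 5.5 of Pieper-Sethmacher & Paulin (2026) asserts that transition densities with respect to $\nu$ exist for all bounded differentiable drifts with bounded derivative. By Theorem 3.1(b), a further hypothesis is needed when $\gamma<\frac12$. This does not affect their experiments, which use $F=0$.

## 5. Applications

### 5.1. Pointwise nonlinearities

Let $H=L^2(\mathbb T^d)$, with normalised measure and the real Fourier basis, so that $e_1=1$. Fix $\alpha>0$ and $0<m\le2\alpha+d$, and take
$$C=(1-\Delta)^{-\alpha-d/2},\qquad A=\tfrac12(1-\Delta)^{m/2},\qquad Q=2AC.$$
This is the VP-SPDE with a Matérn covariance and $\gamma=m/(2\alpha+d)$. Let $F(x)=f\circ x$.

**Theorem 5.1.** For every non-constant $f\in C_b^\infty(\mathbb R)$ and every $X_0$, the following hold.

(a) If $d<2m$, then $X$ has a score reversal.

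(b) If $2m\le d<3m$, then $X$ is scoreless. It has a rough reversal of every order below $2-\frac d{2m}$, and of no order above it.

(c) If $d\ge3m$, then $X$ is scoreless and its reversal does not preserve the noise.

For the heat equation, $m=2$, the three cases are $d\le3$, $d\in\{4,5\}$ and $d\ge6$. The smoothness $\alpha$ plays no role, so the failures occur for solutions with arbitrarily many spatial derivatives.

### 5.2. Navier–Stokes equations

Let $H$ consist of the mean-zero, divergence-free $L^2$ vector fields on $\mathbb T^2$, with Leray projection $\Pi$. Take $A=-\Delta$, $B(x,y)=\Pi(x\cdot\nabla y)$ and $F(x)=-B(x,x)$.

**Theorem 5.2.** Let $Q=A^{-\alpha}$ with $\alpha>2$, and let $X_0$ be smooth and deterministic. Then the solution of (1) has a score reversal.

The derivative in $F$ places this equation on the first threshold. The proof crosses it by absorbing the leading transport term into a rotation of the noise.

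## 6. Conclusion

Time reversal in infinite dimensions fails in two stages: the score is lost first, and the noise later. For Lipschitz drifts, both stages are located exactly by the spectrum of the linear part.

We have identified the equation that the reversed process satisfies, but have not studied uniqueness for that equation. At the endpoint $\delta=2$ we prove preservation of the noise without constructing a pathwise decomposition. Multiplicative noise is also left open.

## References

Anderson, B. D. O. (1982). Reverse-time diffusion equation models. *Stochastic Process. Appl.* 12.

Bahouri, H., Chemin, J.-Y., Danchin, R. (2011). *Fourier Analysis and Nonlinear Partial Differential Equations.* Springer.

Coe, J., Hairer, M., Tolomeo, L. (2025). Quasi-Gaussianity of the 2D stochastic Navier–Stokes equations. arXiv:2510.13460.

Da Prato, G., Debussche, A. (2017). An integral inequality for the invariant measure of a stochastic reaction–diffusion equation. *J. Evol. Equ.* 17.

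Föllmer, H., Protter, P., Shiryaev, A. N. (1995). Quadratic covariation and an extension of Itô's formula. *Bernoulli* 1.

Föllmer, H., Wakolbinger, A. (1986). Time reversal of infinite-dimensional diffusions. *Stochastic Process. Appl.* 22.

Franzese, G., Michiardi, P. (2025). Generative diffusion models in infinite dimensions: a survey. *Phil. Trans. R. Soc. A* 383.

Hairer, M., Kusuoka, S., Nagoji, H. (2024). Singularity of solutions to singular SPDEs. Preprint.

Hairer, M., Mattingly, J. C. (2006). Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164.

Haussmann, U. G., Pardoux, E. (1986). Time reversal of diffusions. *Ann. Probab.* 14.

Huebner, M., Rozovskii, B. L. (1995). On asymptotic properties of maximum likelihood estimators for parabolic stochastic PDE's. *Probab. Theory Related Fields* 103.

Kuksin, S., Shirikyan, A. (2012). *Mathematics of Two-Dimensional Turbulence.* Cambridge University Press.

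Lê, K. (2020). A stochastic sewing lemma and applications. *Electron. J. Probab.* 25.

Lebeau, G., Robbiano, L. (1995). Contrôle exact de l'équation de la chaleur. *Comm. Partial Differential Equations* 20.

Liu, Z., Ge, H. (2026). Nonequilibrium thermodynamics of semilinear stochastic partial differential equations. arXiv:2610.38166.

Mattingly, J. C., Suidan, T. M. (2005). The small scales of the stochastic Navier–Stokes equations under rough forcing. *J. Stat. Phys.* 118.

Millet, A., Nualart, D., Sanz, M. (1989). Time reversal for infinite-dimensional diffusions. *Probab. Theory Related Fields* 82.

Mirafzali, E., Proske, F., Marinescu, R. (2026). Logarithmic derivatives of variational and singular stochastic partial differential equations. arXiv:2608.21805.

Nualart, D. (2006). *The Malliavin Calculus and Related Topics.* Springer.

Pidstrigach, J., Marzouk, Y., Reich, S., Wang, S. (2024). Infinite-dimensional diffusion models. *J. Mach. Learn. Res.* 25.

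Pieper-Sethmacher, T., Paulin, D. (2026). Infinite-dimensional generative diffusions via Doob's h-transform. arXiv:2602.06621.

Runst, T., Sickel, W. (1996). *Sobolev Spaces of Fractional Order, Nemytskij Operators, and Nonlinear Partial Differential Equations.* De Gruyter.

Song, Y., et al. (2021). Score-based generative modeling through stochastic differential equations. *ICLR.*

Wang, F.-Y. (2014). Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.* 42.

## A. Related Work

### A.1. Time reversal and scores

The closest results are those of Föllmer & Wakolbinger (1986) and Millet et al. (1989). They established the coordinatewise reverse equation, and the need to restrict the interaction between coordinates has been understood since their work. Entropy conditions measure that interaction in the norm $|Q^{-1/2}\cdot|$, as does the integration by parts formula of Wang (2014). For the VP-SPDE, Lipschitz continuity controls this norm only when $\gamma=1$.

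Da Prato & Debussche (2017) obtain logarithmic derivatives for invariant measures of reaction–diffusion equations with noise in the range $\delta<1$. Mirafzali et al. (2026) represent logarithmic derivatives through Skorokhod integrals of covering fields. Liu & Ge (2026) identify reversed stationary dynamics using a density with respect to a Gaussian measure. To our knowledge, neither sharp criterion, nor the intermediate regime, nor Theorems 5.1 and 5.2 has appeared before.

### A.2. Fine scales of SPDEs

Equivalence to a Gaussian measure is a related but different question. It is studied by Mattingly & Suidan (2005) through a time-shifted Girsanov argument, and by Hairer et al. (2024) through statistics that detect singularity. Reading coefficients from high modes goes back to Huebner & Rozovskii (1995).

Our feedback combines the low-mode control used by Hairer & Mattingly (2006) with the growing frequency windows of Lebeau & Robbiano (1995). The commutator cancellation in Theorem 5.2 is adapted from Coe et al. (2025). The comparison of forward and backward integrals in Lemma B.4 follows Föllmer et al. (1995).

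## B. Proofs for Section 3

Fix $i$ and $t_0$. Constants in $\lesssim$ may depend on these, on $p$, and on the data of the equation. They do not depend on $\varepsilon$, $r$, $j$ or $N$. Upper bounds are uniform in $t\in[t_0,T]$.

The proof has three steps. We reduce reversal to a bound on $M^i$, prove that bound, and then prove matching obstructions.

### B.1. From noise prediction to reversal

**Lemma B.1.** Suppose that one of the following bounds holds for all $i$, all $t_0$ and small $\varepsilon$.

(i) If $\mathcal E_i(\varepsilon)\lesssim\varepsilon^2$, then $X$ has a score reversal.

(ii) If $\|M^i_{t,\varepsilon}\|_p\lesssim\varepsilon^\theta$ for every $p<\infty$, where $\theta\in(\frac12,1]$, then $X$ has a rough reversal of order $\theta$, and (4) holds.

*Proof.* The path after time $t$ is a function of $X_t$ and the later increments of $W$. Hence
$$\mathcal A_{u,v}:=\mathbb E[\hat W^i_v-\hat W^i_u\mid\bar{\mathcal F}_u]=-M^i_{T-u,\,v-u}.\tag{5}$$

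(i) The family $-M^i_{t,\varepsilon}/(\varepsilon\sqrt{q_i})$ is bounded in the closed subspace of $L^2(dt\otimes\mathbb P)$ formed by functions of $(t,X_t)$. Let $\ell_i(t,X_t)$ be a weak limit point as $\varepsilon\downarrow0$. For a test function $\varphi$, Itô's formula gives
$$\mathbb E[\varphi(X_t)M^i_{t,\varepsilon}]=\sqrt{q_i}\int_{t-\varepsilon}^t\mathbb E\,\partial_i\varphi(X_s)\,ds+O(\varepsilon^{3/2}).$$
Passing to the limit along a countable determining family of test functions yields (3). That identity determines $\ell_i$, which therefore does not depend on $t_0$.

For bounded $\bar{\mathcal F}_u$-measurable $\zeta$, (5) gives
$$\mathbb E\Big[\zeta\int_u^v\frac{\mathcal A_{s,s+\varepsilon}}{\varepsilon}ds\Big]=\mathbb E\Big[\zeta\int_u^v\frac{\hat W^i_{s+\varepsilon}-\hat W^i_s}\varepsilon ds\Big]\longrightarrow\mathbb E[\zeta(\hat W^i_v-\hat W^i_u)].$$
Thus $\hat W^i-\Gamma^i$ is a martingale, where $\Gamma^i_u=\sqrt{q_i}\int_0^u\ell_i(T-s,\bar X_s)\,ds$.

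(ii) For $u\le v\le w$ and $p\ge2$ we have
$$\|\mathcal A_{u,v}\|_p\lesssim|v-u|^\theta,\qquad\mathbb E[\mathcal A_{u,w}-\mathcal A_{u,v}-\mathcal A_{v,w}\mid\bar{\mathcal F}_u]=0.$$
Under these two conditions, the stochastic sewing lemma (Lê, 2020) states that the Riemann sums of $\mathcal A$ converge in $L^p$ to an adapted process $\Gamma^i$ with
$$\|\Gamma^i_v-\Gamma^i_u\|_p\lesssim|v-u|^\theta,\qquad\mathbb E[\Gamma^i_v-\Gamma^i_u\mid\bar{\mathcal F}_u]=\mathcal A_{u,v}.$$
Again $\hat W^i-\Gamma^i$ is a martingale.

In both cases $\Gamma^i$ has a continuous version with zero quadratic variation. So the martingales $\bar W^i=\hat W^i-\Gamma^i$ have the same covariations as the $\hat W^i$, and Lévy's theorem applies. ∎

### B.2. Upper bounds

Call $F$ *regular* if it is Gâteaux differentiable in $x$ and $(t,x)\mapsto DF(t,x)y$ is continuous for every $y$. In that case put $J_s=DF(s,X_s)$.

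For adapted $w$ with $\mathbb E\int_0^t|w_s|^2ds<\infty$ and $\varphi\in C_b^1(H)$, Malliavin integration by parts (Nualart, 2006) reads
$$\mathbb E\Big[\varphi(X_t)\int_0^t\langle w,dW\rangle\Big]=\mathbb E\langle\nabla\varphi(X_t),\eta_t\rangle,\tag{6}$$
where $\eta$ is the mild solution of
$$\dot\eta=(-A+J_s)\eta+Q^{1/2}w,\qquad\eta_0=0.\tag{7}$$

Fix $\tau\le\min(1,t_0/2)$ and let $\varepsilon\le\tau/2$. On the window $s\in[t-\tau,t]$ we write processes as functions of the remaining time $r=t-s$. Dots denote $d/ds$ and primes denote $d/dr$.

Choose a Lipschitz function $b$ on $[0,\tau]$ such that
$$b(r)=r\ \text{ on }[0,\varepsilon],\qquad|b'|\lesssim\varepsilon\ \text{ on }[\varepsilon,\tau],\qquad b(\tau)=0,\qquad\int_0^\tau b=0.$$
A tent function minus an $O(\varepsilon)$ multiple of a fixed bump in $[\tau/2,\tau]$ will do. Then $|b(r)|\lesssim r\wedge\varepsilon$. The vanishing integral is needed only for Theorem 5.2.

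Define adapted processes $\rho$, $g$ and $w$, all zero before time $t-\tau$, by
$$\dot\rho=-\max(A,4/r)\rho+g,\qquad g=J_s(be_i+\rho),\tag{8}$$
$$Q^{1/2}w=(\lambda_ib-b')e_i-(4/r-A)_+\rho.\tag{9}$$
The operator $(4/r-A)_+$ has finite rank, so $w$ is well defined for $r>0$.

**Lemma B.2.** Let $F$ be regular and $p\ge2$. Then $|\rho(r)|\lesssim r(r\wedge\varepsilon)$ and
$$\|M^i_{t,\varepsilon}\|_p^2\lesssim\varepsilon^2+\int_0^\tau\Big\|\sum_j\frac{g_j(r)^2}{q_j(1+\lambda_jr)^4}\Big\|_{p/2}dr.\tag{10}$$
The constants depend on $F$ only through $L$.

*Proof.* We have $\rho(r)=\int_r^\tau U(r,R)g(R)\,dR$, where $U$ is diagonal with entries
$$U_j(r,R)=\exp\Big(-\int_r^R\max(\lambda_j,4/y)\,dy\Big)\le\min\big\{(r/R)^4,\ (r/R)^2e^{-\lambda_j(R-r)/2}\big\}.\tag{11}$$
Gronwall's lemma applied to $r^{-4}|\rho(r)|$ gives
$$|\rho(r)|\lesssim\int_r^\infty(r/R)^4(R\wedge\varepsilon)\,dR\le r(r\wedge\varepsilon).$$

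Put $\tilde g_j(r)=|g_j(r)|(1+\lambda_jr)^{-2}$, extended by zero beyond $\tau$. If $\lambda_jr<4$ and $y\ge1$, then $1+\lambda_jry\le5y$. Substituting $R=ry$ therefore gives
$$(4/r-\lambda_j)_+|\rho_j(r)|\le100\int_1^\infty y^{-2}\tilde g_j(ry)\,dy.$$
By Minkowski's inequality, the $L^2(dr)$ norm of the right-hand side is at most $100\int_1^\infty y^{-5/2}dy$ times that of $\tilde g_j$. Hence
$$\int_0^\tau|Q^{-1/2}(4/r-A)_+\rho|^2dr\lesssim\int_0^\tau\sum_jq_j^{-1}\tilde g_j^2\,dr.\tag{12}$$

We may assume that the right-hand side of (10) is finite, so that $w$ is admissible in (6). By (8) and (9), $\eta=be_i+\rho$ solves (7). It vanishes at time $t$, and so
$$\mathbb E\Big[\int_0^t\langle w,dW\rangle\Bigm|X_t\Big]=0.$$
Now $\lambda_ib-b'=-\mathbf 1_{\{r<\varepsilon\}}+O(\varepsilon)$. The indicator contributes $-q_i^{-1/2}M^i_{t,\varepsilon}$ to this conditional expectation. Bounding the remaining terms by Jensen's inequality, the Burkholder–Davis–Gundy inequality and (12) proves (10). ∎

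*Proof of Theorems 3.1(a), 3.2(a) and 3.3(a).* Suppose $q_j\gtrsim\lambda_j^{-\delta}$ with $1\le\delta\le2$, and first let $F$ be regular. The weights in (10) satisfy
$$q_j^{-1}(1+\lambda_jr)^{-4}\lesssim r^{-\delta}.$$
Since $|g|\lesssim r\wedge\varepsilon$, for $1<\delta<2$ we obtain
$$\|M^i_{t,\varepsilon}\|_p^2\lesssim\varepsilon^2+\int_0^\tau r^{-\delta}(r\wedge\varepsilon)^2dr\lesssim\varepsilon^{3-\delta}.\tag{13}$$

At the endpoints we average over $t$. Split $g=bJ_se_i+J_s\rho$. The second term contributes at most a multiple of $\int_0^\tau r^{2-\delta}\varepsilon^2dr\lesssim\varepsilon^2$ to (10). For the first, put
$$a_j=\mathbb E\int_0^T\langle J_se_i,e_j\rangle^2ds,\qquad\text{so that}\quad\sum_ja_j\le L^2T.$$
Taking $p=2$ and integrating in $t$ before $r$ gives
$$\mathcal E_i(\varepsilon)\lesssim\varepsilon^2+\sum_ja_j\lambda_j^\delta\int_0^\infty\frac{(r\wedge\varepsilon)^2}{(1+\lambda_jr)^4}dr\lesssim\varepsilon^2+\sum_ja_j\lambda_j^{\delta-1}(\varepsilon\wedge\lambda_j^{-1})^2.$$
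Since $\int_0^\infty\lambda(\varepsilon\wedge\lambda^{-1})^2\varepsilon^{-2}d\varepsilon=2$ for every $\lambda>0$, it follows that
$$\mathcal E_i(\varepsilon)\lesssim\varepsilon^2\quad\text{if }\delta=1,\qquad\int_0^{\tau/2}\frac{\mathcal E_i(\varepsilon)}{\varepsilon^2}d\varepsilon\lesssim1\quad\text{if }\delta=2.\tag{14}$$

For general $F$, let $F^n(t,x)$ be the average of $F(t,P_nx+y)$ against a smooth density on the ball of radius $1/n$ in $P_nH$. Each $F^n$ is regular and $L$-Lipschitz. By Gronwall's lemma, the corresponding solutions satisfy $X^n_t\to X_t$ in probability.

For $\xi\in L^p$, the norm $\|\mathbb E[\xi\mid X_t]\|_p$ is the supremum of $\mathbb E[\xi\varphi(X_t)]/\|\varphi(X_t)\|_{p/(p-1)}$ over bounded continuous $\varphi$. Consequently
$$\|\mathbb E[\xi\mid X_t]\|_p\le\liminf_n\|\mathbb E[\xi\mid X_t^n]\|_p.\tag{15}$$
With Fatou's lemma, this extends (13) and (14) to $F$. Lemma B.1 now gives Theorems 3.1(a) and 3.3(a).

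Finally let $\delta=2$. Conditional expectation is a contraction, so
$$|\mathcal E_i(\varepsilon)^{1/2}-\mathcal E_i(\varepsilon')^{1/2}|\le(T|\varepsilon-\varepsilon'|)^{1/2}.$$
Suppose $\mathcal E_i(\varepsilon_n)\ge c\varepsilon_n$ for some $c>0$ and $\varepsilon_n\downarrow0$. Then $\mathcal E_i\ge c\varepsilon_n/4$ on $[\varepsilon_n,(1+\frac c{4T})\varepsilon_n]$. Each such interval contributes a fixed amount to the integral in (14), which is impossible. ∎

### B.3. Lower bounds

Let $Z$ solve (1) with $F=0$ and the same $W$, started from an independent $Z_0\sim\nu$. Then $Z$ is stationary, and
$$X_t=Z_t+e^{-tA}(X_0-Z_0)+\int_0^te^{-rA}F(t-r,X_{t-r})\,dr.\tag{16}$$
The next assumption expresses that fine scales record an observable $G$.

**Assumption B.3.** The drift is regular, and the following objects are given.

- A function $G\in C_b^1(H)$, smooth on each $P_nH$, with $\mathbb P(\partial_1G(X_t)\neq0)>0$ for every $t>0$.
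- Polynomials $S_N$, centred under $\nu$, that depend on disjoint finite sets of coordinates not containing $x_1$. We put $\sigma_N=\|S_N\|_{L^2(\nu)}$.
- Numbers $\varepsilon_N\downarrow0$, and convex combinations $k_N$ of exponential densities whose means are comparable to $\varepsilon_N$.

For every $t>0$, they satisfy
$$\Big\|S_N(X_t)-S_N(Z_t)-\int_0^tk_N(r)G(X_{t-r})\,dr\Big\|_2=o(\varepsilon_N^{1/2}).\tag{17}$$

**Lemma B.4.** Let Assumption B.3 hold.

(i) If $\sup_N\sigma_N<\infty$, then $X$ is scoreless.

(ii) Suppose that $\sigma_N\to0$ and that $\|G(X_t)-G(X_{t-r})\|_2\lesssim r^{1/2}$ for $r\le t/2$. Then, for every $t>0$,
$$\liminf_N\frac{\sigma_N+\varepsilon_N^{1/2}}{\varepsilon_N}\,\|M^1_{t,\varepsilon_N}\|_2>0.$$
In particular, by Fatou's lemma, the noise is not preserved if $\sigma_N\lesssim\varepsilon_N^{1/2}$.

*Proof.* (i) Put $\bar S_N=N^{-1}\sum_{n\le N}S_n$. The variables $S_n(Z_t)$ are independent and centred, and $X$ is continuous in probability. So (17) gives $\bar S_N(X_t)\to G(X_t)$ in $L^2$.

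Fix $t$ and a subsequence along which this holds almost surely. The set
$$\{x:\ \lim\bar S_N(x)=G(x),\ \partial_1G(x)\ne0\}$$
contains $X_t$ with positive probability. The limit does not depend on $x_1$, so this set meets each line parallel to $e_1$ in isolated points. It is therefore $\nu$-null, and $X_t$ has no density.

For $a>0$ define
$$\varphi_{N,a}=a\tanh\big((G\circ P_N-\bar S_N)/a\big).$$
Then $|\varphi_{N,a}|\le a$, and the derivatives $\partial_1\varphi_{N,a}$ are uniformly bounded. For every $t>0$, $\partial_1\varphi_{N,a}(X_t)\to\partial_1G(X_t)$ in probability as $N\to\infty$.

Suppose (3) holds at time $t$ with an integrable $\ell_1$. By a cut-off, it applies to $\varphi_{N,a}\psi$ for any test function $\psi$. Letting $N\to\infty$ and then $a\to0$ gives $\mathbb E[\psi(X_t)\partial_1G(X_t)]=0$. As $\psi$ is arbitrary, this contradicts Assumption B.3.

Suppose $\bar X^1$ is a semimartingale. By (2), so is $\hat W^1$. A covariation is the limit of right-point sums minus left-point sums. Hence, for $0<s<t\le T$,
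$$\sqrt{q_1}\int_s^t\partial_1\varphi_{N,a}(X_r)\,dr=-\int_{T-t}^{T-s}\varphi_{N,a}(\bar X)\,d\hat W^1-\int_s^t\varphi_{N,a}(X)\,dW^1.$$
Both integrands on the right are bounded by $a$. The right-hand side therefore tends to zero in probability as $a\to0$, uniformly in $N$. Thus $\int_s^t\partial_1G(X_r)\,dr=0$ almost surely. Dividing by $t-s$ and letting $s\uparrow t$ again contradicts Assumption B.3.

(ii) Fix $t$ and choose a test function $\psi$ with $\kappa=\mathbb E[\psi(X_t)\partial_1G(X_t)]>0$. Write $\varepsilon=\varepsilon_N$, $\xi=W^1_t-W^1_{t-\varepsilon}$ and $\Phi=(G-S_N)(X_t)$. By (17),
$$\Phi=\int_0^tk_N(r)[G(X_t)-G(X_{t-r})]\,dr-S_N(Z_t)+o_{L^2}(\varepsilon^{1/2}).$$
In particular $\|\Phi\|_2\lesssim\sigma_N+\varepsilon^{1/2}\to0$. Since $\|\psi(X_t)-\psi(X_{t-\varepsilon})\|_4\lesssim\varepsilon^{1/2}$, Hölder's inequality gives
$$\mathbb E[\Phi\psi(X_t)\xi]=\mathbb E[\Phi\psi(X_{t-\varepsilon})\xi]+o(\varepsilon).$$
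The term $S_N(Z_t)$ contributes nothing on the right, because $\xi$ is independent of $(S_N(Z_t),X_{t-\varepsilon})$.

Apply (6) to $G$ with $w=\psi(X_{t-\varepsilon})\mathbf 1_{[t-\varepsilon,t]}e_1$. For this control,
$$\eta_{t-r}=\sqrt{q_1}\,\psi(X_{t-\varepsilon})(\varepsilon-r)_+e_1+O(\varepsilon^2).$$
Hence, uniformly in $r$,
$$\mathbb E\big[(G(X_t)-G(X_{t-r}))\psi(X_{t-\varepsilon})\xi\big]=\sqrt{q_1}\,\kappa\,(r\wedge\varepsilon)+o(\varepsilon).$$
Now $\int_0^tk_N(r)(r\wedge\varepsilon)\,dr\gtrsim\varepsilon$, and $\Phi\psi(X_t)$ is a function of $X_t$. For large $N$ we conclude that
$$\varepsilon\lesssim\mathbb E[\Phi\psi(X_t)M^1_{t,\varepsilon}]\lesssim(\sigma_N+\varepsilon^{1/2})\|M^1_{t,\varepsilon}\|_2.\qquad∎$$

*Proof of Theorems 3.1(b), 3.2(b) and 3.3(b).* Take increasing indices $j_N\ge2$ with $\lambda_{j_N}\ge2^N$, and put $v=\sum_Ne_{j_N}/N$. Abbreviate $\lambda=\lambda_{j_N}$ and $q=q_{j_N}$, and set
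$$G(x)=\arctan x_1,\quad S_N(x)=N\lambda x_{j_N},\quad k_N(r)=\lambda e^{-\lambda r},\quad\varepsilon_N=1/\lambda.$$
By (16), the error in (17) is $O(N\lambda e^{-\lambda t})$. So Assumption B.3 holds, with $\sigma_N^2=N^2\lambda q/2$. The mode $X^1$ is an Ornstein–Uhlenbeck process, which gives the continuity hypothesis of Lemma B.4(ii).

If $\inf_j\lambda_jq_j=0$, choose $j_N$ with $\lambda q\le N^{-2}$ and apply Lemma B.4(i).

If $\inf_j\lambda_j^2q_j=0$, choose $j_N$ with $\lambda^2q\le N^{-2}$. Then $\sigma_N\le\varepsilon_N^{1/2}$, and Lemma B.4(ii) applies.

If $q_j\asymp\lambda_j^{-\delta}$ with $1<\delta<2$, Lemma B.4(ii) gives $\|M^1_{t,\varepsilon_N}\|_2\gtrsim\varepsilon_N^{(3-\delta)/2}/N$, where $N\le\log_2(1/\varepsilon_N)$. By (5), a rough reversal of order $\theta$ would give $\|M^1_{t,\varepsilon}\|_2\lesssim\varepsilon^\theta$. Hence $\theta\le(3-\delta)/2$. ∎

## C. Proofs for Section 4

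*Proof of Proposition 4.2.* Put $j_1=2$, and let $j_{N+1}$ be the first index with $\lambda_{j_{N+1}}\ge(1+N^{-1/2})\lambda_{j_N}$. The sequence $\lambda_{j_N}$ grows faster than any power of $N$, and its consecutive ratios tend to one.

Take $F(x)=x_1v$, with $v$ and $S_N$ defined from these indices as above. Since $\delta>2$, we have $\sigma_N=o(\lambda^{-1/2})$ for $\lambda=\lambda_{j_N}$. Equation (16) and integration by parts in time give
$$X^1_t-S_N(X_t)=\sqrt{q_1}\int_0^te^{-\lambda(t-s)}dW^1_s+o_{L^2}(\lambda^{-1/2}).$$
The left-hand side is a function of $X_t$.

Given $\kappa>0$, choose a finite sum $\sum_la_le^{-\mu_lr}$, with $\mu_l>0$, within $\kappa$ of $\mathbf 1_{[0,1]}$ in $L^2(\mathbb R_+)$. As $\varepsilon\downarrow0$, choose $N_l$ such that $\varepsilon\lambda_{j_{N_l}}\to\mu_l$. By Itô's isometry, the corresponding combination approximates $W^1_t-W^1_{t-\varepsilon}$ by a function of $X_t$, with $L^2$ error at most $(\kappa+o(1))\varepsilon^{1/2}$. Remark 2.3 finishes the proof. ∎

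## D. Proofs for Section 5

Here $|\cdot|_a$ is the norm of the Sobolev space $H^a$.

### D.1. Pointwise nonlinearities

The drift $F(x)=f(x)$ is bounded and regular, and $J_s$ is multiplication by $f'(X_s)$. Write $\mathcal C^a=B^a_{\infty,\infty}$. We use three standard estimates (Runst & Sickel, 1996; Bahouri et al., 2011).

- For $a'\ge a$, $\|e^{-rA}\|_{\mathcal C^a\to\mathcal C^{a'}}\lesssim r^{-(a'-a)/m}$.
- For $0\le a<a'$, $|xy|_a\lesssim\|x\|_{\mathcal C^{a'}}|y|_a$.
- For $\chi\in C_b^\infty$, $a>0$ and $\mathcal B\in\{\mathcal C^a,B^a_{2,\infty}\}$, the norm $\|\chi(x)\|_{\mathcal B}$ is bounded by a polynomial in $\|x\|_{L^\infty}$ and $\|x\|_{\mathcal B}$.

Say that a process is *bounded in* $\mathcal B$ if each moment of its $\mathcal B$-norm is bounded on every interval $[t_0,T]$.

**Lemma D.1.** The process $f'(X)$ is bounded in $\mathcal C^a$ for $a<\alpha$, the process $X-Z$ is bounded in $\mathcal C^a$ for $a<\alpha+m$, and $f(X)$ is bounded in $B^\alpha_{2,\infty}$.

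*Proof.* The Gaussian field $Z$ is bounded in $\mathcal C^a$ for $a<\alpha$. It is also bounded in $B^\alpha_{2,\infty}$, since its normalised dyadic energies are comparable to $\chi^2_n/n$ with geometrically growing $n$.

We have
$$X_t-Z_t=e^{-tA/2}(X_{t/2}-Z_{t/2})+\int_0^{t/2}e^{-rA}f(X_{t-r})\,dr.\tag{18}$$
Suppose $f(X)$ is bounded in $\mathcal C^a$, which is true for $a=0$. By (18), $X-Z$ is bounded in $\mathcal C^{a'}$ for $a'<a+m$. Hence $X$, $f(X)$ and $f'(X)$ are bounded in $\mathcal C^{a'}$ for $a'<\min(a+m,\alpha)$. Iteration proves the first two claims. The third follows from the composition estimate. ∎

*Proof of Theorem 5.1.*

**Step 1: upper bounds.** We claim that the process $g$ in (8) satisfies
$$\big\||g(r)|_a\big\|_p\lesssim r\wedge\varepsilon\qquad\text{for all }0\le a<\alpha,\ p<\infty.$$
For $a=0$ this follows from Lemma B.2. Suppose it holds for some $a$. By (11),
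$$\big\||\rho(r)|_{a+m/2}\big\|_p\lesssim\int_r^\tau(r/R)^2(R-r)^{-1/2}(R\wedge\varepsilon)\,dR\lesssim r\wedge\varepsilon.$$
The product estimate, Lemma D.1 and Hölder's inequality then give the claim for every index that is at most $a+m/2$ and below $\alpha$. Iteration proves it.

Let $\delta\in[0,2)$ satisfy $\delta>d/m-1$. At frequency $k$ we have $q_j^{-1}=(1+|k|^2)^{(2\alpha+d-m)/2}$. For $a$ close to $\alpha$, the sum in (10) is therefore at most a multiple of $r^{-\delta}|g|_a^2$, and
$$\|M^i_{t,\varepsilon}\|_p^2\lesssim\varepsilon^2+\int_0^\tau r^{-\delta}(r\wedge\varepsilon)^2dr.$$
If $d<2m$, take $\delta<1$. If $2m\le d<3m$, take $\delta$ slightly above $d/m-1$. Lemma B.1 gives (a) and the existence statement in (b).

From now on let $d\ge2m$, and put
$$G(x)=\int_{\mathbb T^d}f'(x),\qquad\text{so that}\quad\partial_1G(x)=\int_{\mathbb T^d}f''(x).$$
Since $f$ is bounded and non-constant, $\{\partial_1G\ne0\}$ is a non-empty open set. The law of $X_t$ has full support: given $X_{t-r}$, the variable $X_t$ lies within $r\sup|f|$ of a non-degenerate Gaussian, and $r$ is arbitrary. So $G$ is as required in Assumption B.3.

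**Step 2: Gaussian calculus at a fixed time.** Fix $t$ and a finite set of modes. For these modes put $z_k=Z^k_t/\sqrt{c_k}$. For $s\le t$, write $Z^k_s$ as $\sqrt{c_k}\,e^{-\lambda_k(t-s)}z_k$ plus a remainder independent of $z$. Condition on the remainders, on the other modes of $Z$, and on $X_0$. Differentiating (16) and applying Gronwall's lemma gives
$$\frac{\partial X_s}{\partial z_k}=\sqrt{c_k}\big(e^{-\lambda_k(t-s)}e_k+\chi_k(s)\big),\qquad|\chi_k(s)|\lesssim e^{-\lambda_kt}+\lambda_k^{-1}\lesssim\lambda_k^{-1}.\tag{19}$$
We shall also use the Gaussian divergence inequality for Lipschitz maps $y(z)$ (Nualart, 2006):
$$\Big\|\sum_j\Big(z_jy_j-\frac{\partial y_j}{\partial z_j}\Big)\Big\|_2^2\le\mathbb E|y|^2+\mathbb E\sum_{j,k}\Big(\frac{\partial y_j}{\partial z_k}\Big)^2.\tag{20}$$

**Step 3: the energy in a frequency shell records $G$.** Let $\Lambda_N$ be the set of modes whose frequency has modulus in $[2^N,2^{N+1})$. Put $n=|\Lambda_N|\asymp2^{Nd}$ and $\varepsilon_N=2^{-Nm}$. On this shell, $\lambda_j\asymp1/\varepsilon_N$ and $c_j\asymp2^{-2N\alpha}/n$. With all sums taken over $\Lambda_N$, define
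$$S_N(x)=\frac1n\sum_j\lambda_j\Big(\frac{x_j^2}{c_j}-1\Big),\qquad k_N(r)=\frac1n\sum_j2\lambda_je^{-2\lambda_jr}.$$
Then
$$\sigma_N\asymp\varepsilon_N^{-1}n^{-1/2}\asymp\varepsilon_N^{d/(2m)-1}.\tag{21}$$

Put
$$y_j=\frac{\lambda_j}{\sqrt{c_j}}\int_0^{t/2}e^{-\lambda_jr}F_j(X_{t-r})\,dr.$$
The Besov bound of Lemma D.1 and Minkowski's inequality give $\||y|\|_4\lesssim\sqrt n$. On the shell, the first term of (18) is smaller than any power of $\varepsilon_N$. Expanding the squares, and using $\|n^{-1}\sum_jy_j^2/\lambda_j\|_2\lesssim\varepsilon_N$, we obtain
$$S_N(X_t)-S_N(Z_t)=\frac2n\sum_jz_jy_j+O_{L^2}(\varepsilon_N).$$

By (19),
$$\frac{\partial y_j}{\partial z_k}=\sqrt{\frac{c_k}{c_j}}\int_0^{t/2}\lambda_je^{-\lambda_jr}\big\langle e_j,\ f'(X_{t-r})\big(e^{-\lambda_kr}e_k+\chi_k(t-r)\big)\big\rangle\,dr.$$
Minkowski's and Bessel's inequalities give $\sum_j(\partial y_j/\partial z_k)^2\lesssim1$ for each $k$. The right-hand side of (20) is thus $O(n)$.

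The sine and cosine modes of one frequency share an eigenvalue, and their squares sum to $2$. Therefore
$$\frac2n\sum_j\frac{\partial y_j}{\partial z_j}=\int_0^tk_N(r)G(X_{t-r})\,dr+O(\varepsilon_N).$$
The error in (17) is consequently $O(n^{-1/2}+\varepsilon_N)=O(\varepsilon_N)$, and Assumption B.3 holds. By (21) and Lemma B.4(i), $X$ is scoreless.

**Step 4: time regularity of $G(X)$.** Let $P=P_l$ for some $l$, and put $G_l=G\circ P$. In Itô's formula for $G_l(X_t)$, the martingale has a bounded integrand, because $|\nabla G_l|\le\sup|f''|$. The drift is
$$\langle F(X_t)-A(X_t-Z_t),\nabla G_l(X_t)\rangle+\sum_{j\le l}\big(\lambda_jc_j\,\partial_j^2G_l(X_t)-z_j\tilde y_j\big),$$
where $\tilde y_j=\lambda_j\sqrt{c_j}\,\partial_jG_l(X_t)$. The first term is bounded in $L^2$ by Lemma D.1.

Since $2m\le d$, the numbers $\lambda_j\sqrt{c_j}$ are bounded, and so $|\tilde y|\lesssim1$. By (19),
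$$\frac{\partial\tilde y_j}{\partial z_k}=\lambda_j\sqrt{c_jc_k}\,\big\langle e_j,\ f'''(PX_t)(e_k+P\chi_k(t))\big\rangle.$$
The sum of the squares of these entries is $O(\sum_kc_k)$. Their trace differs from $\sum_{j\le l}\lambda_jc_j\partial_j^2G_l(X_t)$ by $O(\sum_jc_j)$. By (20), the drift is bounded in $L^2$, uniformly in $l$. Letting $l\to\infty$ gives $\|G(X_t)-G(X_{t-r})\|_2\lesssim r^{1/2}$ for $r\le t/2$.

For $d>2m$, Lemma B.4(ii) and (21) now give
$$\|M^1_{t,\varepsilon_N}\|_2\gtrsim\varepsilon_N^{\max\{2-d/(2m),\,1/2\}}$$
for large $N$. This proves the remaining claims of (b) and (c). ∎

### D.2. Navier–Stokes equations

*Proof of Theorem 5.2.* The equation is well posed, and its Galerkin approximations converge in probability (Kuksin & Shirikyan, 2012). Lemma B.1 applies, since its proof uses only the flow property and second moments of the coordinates of $X$ and $F(X)$. By (15), it suffices to prove $\|M^i_{t,\varepsilon}\|_2\lesssim\varepsilon$ uniformly over the Galerkin systems. We work with one such system and include its projection in $B$.

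Fix $a\in(2,\alpha)$ with $\alpha-a<1$.

**Step 1: moments.** Since $\langle B(x,x),Ax\rangle=0$ and $\operatorname{tr}(AQ)<\infty$, Itô's formula gives $\sup_t\mathbb E\exp(c|X_t|_1^2)\lesssim1$ for some $c>0$.

For $\sigma\ge1$ we have $|B(x,x)|_{\sigma-5/4}\lesssim|x|_\sigma^2$. The mild formula therefore gains half a derivative at a time, up to the regularity of the stochastic convolution. Hence all moments of $|X_t|_a$ are bounded on $[0,T]$.

For $J_sy=-B(X_s,y)-B(y,X_s)$, the Sobolev product estimate and Ladyzhenskaya's inequality give
$$|J_sy|_{\sigma-1}\lesssim|X_s|_a|y|_\sigma\quad(0\le\sigma\le a),\qquad\langle J_sy,y\rangle\le\tfrac14|y|_1^2+K|X_s|_1^2|y|^2,\tag{22}$$
with an absolute constant $K$. By Jensen's inequality, we can choose $\tau$ so small that
$$D=\exp\Big(K\int_{t-\tau}^t|X_s|_1^2ds\Big)$$
has a bounded fourth moment. The linearised flow on the window has norm at most $D$. So (6) holds for controls supported there.

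**Step 2: rotating the noise.** Put $\mathcal S=B(e_i,\cdot)$ and $\mathcal T=Q^{1/2}\mathcal SQ^{-1/2}$. The matrix $\mathcal S$ is skew-symmetric. It couples a frequency $k$ only to frequencies at bounded distance, with entries $O(|k|)$. Consequently $\mathcal T-\mathcal S$, $\mathcal T$ and $[\mathcal T,A]$ lose at most zero, one and two derivatives respectively, uniformly in the truncation.

Let $\tilde b(r)=\int_0^rb$ on the window, and zero outside it. This function vanishes at both ends of the window, and $|\tilde b(r)|\lesssim r(r\wedge\varepsilon)$.

For each real $\vartheta$, the process $W^\vartheta=\int e^{\vartheta\tilde b\mathcal S}dW$ is a Wiener process. Let $X^\vartheta$ be the solution it drives. The derivative $\partial_\vartheta X^\vartheta$ solves the linearised equation with forcing $\tilde bQ^{1/2}\mathcal S\,dW^\vartheta$. After subtracting $\tilde b\mathcal TX^\vartheta$, this becomes a random ordinary differential equation, so the derivative is integrable by Step 1.

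The pair $(X^\vartheta,\partial_\vartheta X^\vartheta)$ is a fixed functional of $W^\vartheta$, so its law does not depend on $\vartheta$. Since $\mathbb E\varphi(X_t^\vartheta)$ is constant, Fubini's theorem gives
$$\mathbb E\langle\nabla\varphi(X_t),\partial_\vartheta X^\vartheta_t|_{\vartheta=0}\rangle=0.$$
Thus (6) remains valid when the term $\tilde bQ^{1/2}\mathcal S\,dW$ is added to (7).

Define $\rho$ and $w$ by (8) and (9), but now with
$$g=bf_1+\tilde bf_2+J_s\rho,$$
where
$$f_1=(\mathcal T-\mathcal S)X-B(X,e_i),\qquad f_2=[\mathcal T,A]X+J_s\mathcal TX-\mathcal TF(X).$$
We have $d\tilde b/ds=-b$, $f_1=J_se_i+\mathcal TX$ and $\mathcal TQ^{1/2}=Q^{1/2}\mathcal S$. Substitution then shows that
$$\eta=be_i+\tilde b\,\mathcal TX+\rho$$
solves the modified equation (7), starting from zero. Moreover,
$$|f_1|_a\lesssim|X|_a,\qquad|f_2|_{a-2}\lesssim1+|X|_a^2.$$

**Step 3: the cost.** Since $\max(A,4/r)\ge A/4+3/r$, the second inequality of (22) gives
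$$|\rho(r)|\le D\int_r^\tau(r/R)^3|bf_1+\tilde bf_2|\,dR.$$
Hence $\eta_t=0$ and $\||\rho(r)|\|_3\lesssim r(r\wedge\varepsilon)$.

Suppose that $\||\rho(r)|_\sigma\|_p\lesssim r(r\wedge\varepsilon)$ for some $\sigma\in[0,a-1]$ and $p>2$. By (22) and Hölder's inequality, for any $\tilde p\in(2,p)$,
$$\big\||\tilde bf_2+J_s\rho|_{\sigma-1}\big\|_{\tilde p}\lesssim r(r\wedge\varepsilon).\tag{23}$$
By (11), $U(r,R)$ gains $3/2$ derivatives with norm $O((r/R)^2(R-r)^{-3/4})$. Apply this to the term in (23), and apply the bound $(r/R)^4$ to $bf_1$. Since
$$(r/R)^2R(R\wedge\varepsilon)\le r(r\wedge\varepsilon),$$
the assumed bound on $\rho$ follows with $(\sigma,p)$ replaced by $(\min(\sigma+\frac12,a-1),\tilde p)$. After finitely many steps, (23) holds with $\sigma=a-1$.

The derivation of (10) used only (9), (11), the duality (6) and $\eta_t=0$, so it applies here. As $q_j^{-1}=\lambda_j^\alpha$,
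$$\mathbb E\sum_j\frac{g_j^2}{q_j(1+\lambda_jr)^4}\lesssim r^{a-\alpha}\,\mathbb E|bf_1|_a^2+r^{a-\alpha-2}\,\mathbb E|\tilde bf_2+J_s\rho|_{a-2}^2\lesssim\varepsilon^2r^{a-\alpha}.$$
This is integrable in $r$ because $\alpha-a<1$. Thus $\|M^i_{t,\varepsilon}\|_2\lesssim\varepsilon$, as required. ∎
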